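# A short proof that optimal neural ODE reach zero training error in a long time horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Bárcena-Petisco on neural ordinary differential equations that are control-affine or have a homogeneous activation function. The theorem assumes that the data can be interpolated and that a small error can be removed by a control of proportional size. It concludes that, in a long time horizon, minimizers of the regularized empirical risk have zero error and almost minimizers have small error. Our proof joins two linearly rescaled controls and compares the result with the least cost of interpolation. It covers both systems at once, and it yields an explicit time threshold which is sharp.

**Key words:** exact penalization, interpolation, neural ODE, optimal control

**AMS subject classification:** 34H05, 49J15, 93B05

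**Abbreviated title:** Zero training error for neural ODE

## 1 Introduction

This paper concerns the training of neural ODE when the time horizon $T$ is large. We are given a data set $\mathbf{x}=(x^1,\dots,x^N)$ in $(\mathbb{R}^d)^N_*$, the set of $N$-tuples of pairwise distinct points of $\mathbb{R}^d$. A single control moves all the points, and it is chosen to minimize the final error plus its own cost. The question is whether this compromise leaves any error.

The first system that we consider is control-affine:

$$\dot y(t)=w(t)\sigma(y(t))+b(t). \tag{1.1}$$

The *activation function* $\sigma:\mathbb{R}^d\to\mathbb{R}^d$ is Lipschitz. The control $(w,b)$ is square integrable with values in $\mathcal U:=\mathbb{R}^{d\times d}\times\mathbb{R}^d$, which carries the Frobenius norm $|\cdot|$. The second system is:

$$\dot y(t)=r(t)\sigma\big(w(t)y(t)+b(t)\big). \tag{1.2}$$

The additional control $r$ is measurable and takes values in a fixed set $\mathcal M$ of diagonal matrices with diagonal entries $\pm1$. For (1.2) we also require:

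$$\sigma(\lambda x)=\lambda\sigma(x),\qquad \forall\lambda>0,\ \forall x\in\mathbb{R}^d. \tag{1.3}$$

Given a control $u=(w,b)$ or $u=(r,w,b)$, we write $y(t;\mathbf{x},u)$ for the $N$-tuple of solutions that start from $x^1,\dots,x^N$ at time $0$. Both right-hand sides are integrable in $t$ and Lipschitz in $y$, with the integrable constant $\operatorname{Lip}(\sigma)|w(t)|$. Hence solutions are global and unique, both forward and backward in time. In particular, distinct points never meet:

$$y(t;\mathbf{x},u)\in(\mathbb{R}^d)^N_*\quad\text{for all }t. \tag{1.4}$$

Esteve-Yagüe, Geshkovski, Pighin and Zuazua [EGPZ20] showed by rescaling time that the optimal error is $\mathcal O(1/T)$ when the data can be interpolated. Bárcena-Petisco [BP22, Theorems 2.3 and 2.5] proved that, under a further local controllability hypothesis, this error vanishes for large $T$. That is the only proof we know, and all our comparisons refer to it. (The result also appears in [BP24], of which we have seen only the abstract.)

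The proof in [BP22] first approximates a given control by a nowhere vanishing $C^1$ control. It then makes the norm constant through a nonlinear change of time, which involves an auxiliary ODE, an intermediate value argument and the inequality between the harmonic and arithmetic means. Finally, it appends a correction of no larger amplitude, compresses the result to $[0,T]$ and argues by contradiction.

Our contribution is a proof without the approximation, the nonlinear change of time and the pointwise bounds. We keep from [BP22] the idea of appending a correction and compressing time. However, we give the correction *a fraction of the time proportional to the error*, regardless of amplitudes. The cost of the new control is then given by an exact formula, valid for all $L^2$ controls, and the theorem follows in a few lines. Apart from the well-posedness just recalled, no earlier result is used.

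The resulting inequality is one of *exact penalization*, a classical subject that goes back to Eremin and Zangwill (see [Bur91] and [Cla83, Proposition 2.4.3]). Exact penalization of final conditions is studied in [GZ16] for linear systems and in [Dol19] also for nonlinear ones. In Machine Learning, it appears in [FHS21] for discrete networks under second-order conditions, and in [KRDM26, Section A.6.2] for linear regression, where a candidate is likewise completed to an interpolator. A related result for neural ODE with a non-smooth tracking term is given in [Gug24]. Finally, our way of sharing the time between two controls is the familiar one behind the triangle inequality for distances defined by an energy, as in sub-Riemannian geometry.

## 2 Main results

### 2.1 Control-affine neural ODE

Let $\mathcal E:(\mathbb{R}^d)^N\to[0,\infty)$ be the *error function*. For system (1.1) we minimize over $L^2(0,T;\mathcal U)$ the functional:

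$$J_T(u):=\mathcal E(y(T;\mathbf{x},u))+\int_0^T|(w(t),b(t))|^2dt. \tag{2.1}$$

For a control $u$ on $(0,1)$ we abbreviate:

$$\|u\|^2:=\int_0^1|(w(t),b(t))|^2dt,\qquad e(u):=\mathcal E(y(1;\mathbf{x},u)).$$

**Hypothesis 1** (Interpolation). Some control $u$ on $(0,1)$ satisfies $e(u)=0$.

**Hypothesis 2** (Local controllability). There are $C,\tilde\varepsilon>0$ with the following property. Whenever $\overline{\mathbf{x}}\in(\mathbb{R}^d)^N_*$ and $0<\mathcal E(\overline{\mathbf{x}})<\tilde\varepsilon$, some control $v$ on $(0,1)$ satisfies:

$$\|v\|\le C\,\mathcal E(\overline{\mathbf{x}}),\qquad \mathcal E(y(1;\overline{\mathbf{x}},v))=0.$$

We define the least cost of interpolation and the threshold time by:

$$K:=\inf\{\|u\|^2: e(u)=0\},\qquad T_0:=\max\Big\{2C\sqrt K,\ \frac{K}{\tilde\varepsilon}\Big\}. \tag{2.2}$$

Both are finite by Hypothesis 1. We do not need the infimum to be attained.

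**Theorem 2.1** (Zero error in a long time horizon). *Let $\mathbf{x}\in(\mathbb{R}^d)^N_*$, let $\sigma$ be Lipschitz, and suppose that (1.1) satisfies Hypotheses 1 and 2. Let $T>T_0$. Then $\inf J_T=K/T$, and every control $u$ on $(0,T)$ satisfies:*

$$\Big(1-\frac{T_0}{T}\Big)\,\mathcal E(y(T;\mathbf{x},u))\le J_T(u)-\inf J_T. \tag{2.3}$$

*In particular:*

1. *For all $\varepsilon>0$ and $\delta:=(1-T_0/T)\varepsilon$, the inequality $J_T(u)<\inf J_T+\delta$ implies $\mathcal E(y(T;\mathbf{x},u))<\varepsilon$.*
2. *Every minimizer $u$ of $J_T$ satisfies $\mathcal E(y(T;\mathbf{x},u))=0$.*

We show in Appendix A that $T_0$ cannot be replaced by any smaller function of $C$, $\tilde\varepsilon$ and $K$.

### 2.2 Neural ODE with a homogeneous activation function

For system (1.2) the controls are the triples $u=(r,w,b)$. We keep the definitions and hypotheses of Section 2.1, with $y$ now solving (1.2). Note that $r$ does not enter the integrals.

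**Theorem 2.2** (Zero error for homogeneous activation functions). *Let $\mathbf{x}\in(\mathbb{R}^d)^N_*$, let $\sigma$ be Lipschitz and satisfy (1.3), and suppose that (1.2) satisfies Hypotheses 1 and 2. Then all the conclusions of Theorem 2.1 hold for (1.2) and every $T>T_0$.*

*Remark 2.3* (Relation to the original statements). Items 1 and 2 are the conclusions of [BP22, Theorems 2.3 and 2.5], and the hypotheses of those theorems imply ours. Indeed, [BP22] bounds the correction in $L^\infty(0,1)$, whose norm dominates that of $L^2(0,1)$. It also assumes that $\mathcal E$ is continuous, which we do not need. We leave states with zero error out of Hypothesis 2, as they need no correction.

## 3 Optimal control for both neural ODE

We prove Theorems 2.1 and 2.2 together. Section 3.1 contains the rescaling and Section 3.2 the rest of the proof. Section 3.3, which is not needed for the theorems, describes the optimal controls.

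### 3.1 Preliminaries

For $\lambda>0$, let $\lambda\cdot u$ denote $(\lambda w,\lambda b)$ in the case of (1.1) and $(r,\lambda w,\lambda b)$ in the case of (1.2). In both cases we put $|u|:=|(w,b)|$. Both systems then have the form $\dot y=f(y,u)$ with:

$$f(y,\lambda\cdot u)=\lambda f(y,u). \tag{3.1}$$

The next lemma is the scaling already used in [EGPZ20].

**Lemma 3.1** (Linear rescaling). *Let $I=(a,a+\ell)$ with $\ell>0$. The formula*

$$u_I(t):=\frac1\ell\cdot u\Big(\frac{t-a}{\ell}\Big)$$

*defines a bijection from the controls on $(0,1)$ onto the controls on $I$. From any initial state, $u$ and $u_I$ lead to the same final state. Moreover, $\int_I|u_I|^2dt=\|u\|^2/\ell$.*

*Proof.* The inverse is given by $u(s)=\ell\cdot u_I(a+\ell s)$. If $y$ is a solution for $u$, then $t\mapsto y((t-a)/\ell)$ is a solution for $u_I$ by (3.1). The substitution $t=a+\ell s$ gives the integral. □

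### 3.2 Removing the error

**Proposition 3.2** (The cost saved is at most proportional to the error). *Under Hypotheses 1 and 2, every control $u$ on $(0,1)$ satisfies:*

$$\|u\|^2\ge K-T_0\,e(u). \tag{3.2}$$

*Proof.* Put $e:=e(u)$. The inequality holds by the definition of $K$ if $e=0$, and it is trivial if $T_0e\ge K$. So let $e>0$ and $T_0e<K$. Then $K$ and $T_0$ are positive, and we set:

$$\theta:=\frac{T_0\,e}{2K}\in\Big(0,\frac12\Big).$$

By (2.2) we have $e<\tilde\varepsilon$ and $Ce\le\theta\sqrt K$. Thanks to (1.4), Hypothesis 2 applies to $y(1;\mathbf{x},u)$. It provides a control $v$ with $\|v\|^2\le\theta^2K$ that takes this state to zero error.

Consider the control on $(0,1)$ formed by $u_{(0,1-\theta)}$ followed by $v_{(1-\theta,1)}$. By Lemma 3.1 it takes $\mathbf{x}$ to zero error, so its cost is at least $K$:

$$K\le\frac{\|u\|^2}{1-\theta}+\frac{\|v\|^2}{\theta}\le\frac{\|u\|^2}{1-\theta}+\theta K.$$

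Therefore $\|u\|^2\ge(1-\theta)^2K\ge K-2\theta K=K-T_0e$. □

*Conclusion of the proof of Theorems 2.1 and 2.2.* By Lemma 3.1, every control on $(0,T)$ equals $u_{(0,T)}$ for some control $u$ on $(0,1)$, and its final error is $e(u)$. Using (3.2):

$$J_T(u_{(0,T)})=e(u)+\frac{\|u\|^2}{T}\ge\frac KT+\Big(1-\frac{T_0}{T}\Big)e(u). \tag{3.3}$$

Since $T>T_0$, this gives $\inf J_T\ge K/T$. Taking the infimum over the controls with $e(u)=0$ in the equality of (3.3) gives $\inf J_T\le K/T$. Thus $\inf J_T=K/T$, and (3.3) is (2.3). Items 1 and 2 are immediate from (2.3). □

### 3.3 Further properties of the optimal controls

By (3.3), for $T>T_0$ the minimizers of $J_T$ are exactly the controls $u_{(0,T)}$ with $e(u)=0$ and $\|u\|^2=K$.

In [BP22, Section 3.3 and Appendix B] a measure-theoretic construction shows that optimal controls have constant norm. This too follows from Lemma 3.1, by the classical variation of the time variable.

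**Proposition 3.3** (Constant norm). *Let $T>0$ and let $u$ minimize $J_T$, for either system. Then $|u|$ is constant almost everywhere.*

*Proof.* Fix $s\in(0,T)$ and put $A:=\int_0^s|u|^2dt$ and $B:=\int_s^T|u|^2dt$. Given $\tau\in(0,T)$, rescale $u|_{(0,s)}$ to $(0,\tau)$ and $u|_{(s,T)}$ to $(\tau,T)$. By Lemma 3.1 the final state is unchanged and the cost becomes:

$$\frac{sA}{\tau}+\frac{(T-s)B}{T-\tau}.$$

This function of $\tau$ is minimal at $\tau=s$, so its derivative vanishes there: $A/s=B/(T-s)$. Equivalently, $\int_0^s|u|^2dt=\frac sT\int_0^T|u|^2dt$. As $s$ is arbitrary, we conclude by differentiating in $s$. □

## 4 Further comments and open problems

- **Other Lebesgue norms.** The case of other norms is raised in [BP22, Section 4]. Our proof covers the cost $\int_0^T|u|^pdt$ for $1<p<\infty$. Use $L^p$ controls and the $L^p$ norm in both hypotheses, and put:
$$K:=\inf\{\|u\|_{L^p}^p:e(u)=0\},\qquad \Lambda:=\max\{pCK^{1-1/p},\,K/\tilde\varepsilon\}.$$
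The factor $1/\ell$ in the cost in Lemma 3.1 becomes $\ell^{1-p}$. If $e>0$ and $\Lambda e<K$, the choice $\theta:=\Lambda e/(pK)$ gives $K\le(1-\theta)^{1-p}\|u\|_{L^p}^p+\theta K$. Hence $\|u\|_{L^p}^p\ge(1-\theta)^pK\ge K-\Lambda e$. Thus, for $T^{p-1}>\Lambda$, estimate (2.3) holds with $\Lambda/T^{p-1}$ in place of $T_0/T$.

- **Limits of the method.** The proof needs (3.1) and the freedom to join two controls. The first fails for (1.2) with a non-homogeneous activation function, and the second fails for an $H^1$ cost. We do not address these problems from [BP22], nor the existence of minimizers for (1.2).

## A Sharpness of the threshold

**Proposition A.1** (Positive error before $T_0$). *Let $C,\tilde\varepsilon,K>0$. For both systems there is a problem that satisfies Hypotheses 1 and 2 with constants $C$ and $\tilde\varepsilon$, has least cost of interpolation $K$, and has the following property. For all $T\in(0,T_0)$, minimizers of $J_T$ exist and all of them have positive final error.*

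*Proof.* Take $d=N=1$, $\sigma(y)=y$ and $\mathcal M=\{1\}$, so that both systems read $\dot y=wy+b$. We use the coordinate $z:=\operatorname{arsinh}y$, in which:

$$\dot z=w\tanh z+b\operatorname{sech}z.$$

Since $(\tanh z,\operatorname{sech}z)$ is a unit vector, $|\dot z|\le|(w,b)|$. Moreover, any path $z(t)=z_0+ct$ is produced by the control $c\,(\tanh z(t),\operatorname{sech}z(t))$, whose norm is $|c|$. By the Cauchy–Schwarz inequality, the least cost of going from $z_0$ to $z_1$ in time $T$ is therefore $(z_1-z_0)^2/T$, and it is attained.

We choose the initial value $z_0=\sqrt K$ and the error function $\min\{|z|/C,\tilde\varepsilon\}$. Hypothesis 1 holds, with least cost $K$. If the error is below $\tilde\varepsilon$ then it equals $|z|/C$, so Hypothesis 2 holds as well.

The optimal final states are the minimizers of the continuous coercive function:

$$g(z):=\min\Big\{\frac{|z|}{C},\tilde\varepsilon\Big\}+\frac{(\sqrt K-z)^2}{T}.$$

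If $T<K/\tilde\varepsilon$, then $g(\sqrt K)\le\tilde\varepsilon<K/T=g(0)$. If $T<2C\sqrt K$, then for small $z>0$:

$$g(z)-g(0)\le z\Big(\frac1C-\frac{2\sqrt K}{T}\Big)+\frac{z^2}{T}<0.$$

In both cases $z=0$, the only state with zero error, is not optimal. □
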